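# LIMITS TO STRONG LAWS FOR LOCALLY TRIMMED LEAST SQUARES: COUNTEREXAMPLES AND A KAKEYA OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally trimmed least squares (LTLS) method of Hu, Kasparis and Wang (2020) keeps $l_n$ equispaced windows of relative width $1/c_n$. Its sample means converge in probability for ergodic data. For compactly supported Lipschitz kernels, we show that this cannot be strengthened to almost sure convergence under any admissible tuning with nondecreasing $l_n$. When $c_n$ and $l_n$ are powers of $n$, the counterexample is a binary sequence with autocovariances $O(m^{-\eta/\log\log m})$. A strong law for all power tunings and all bounded stationary sequences with polynomially decaying autocovariances is equivalent to an estimate for arithmetic progressions, which we leave undecided. It would imply the Minkowski form of the Kakeya conjecture in every dimension. With Gaussian errors and one kernel for instrumenting and demeaning, the LTLS estimator can be almost surely unbounded when $l_n$ is nondecreasing and $l_n\le c_n^{1/(20\log\log c_n)}$. It is strongly consistent for nondegenerate, square integrable, causal stationary regressors under power tunings with $l_n=\lfloor c_n^\rho\rfloor$, $2/3<\rho<1$.

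## 1. Introduction

Least squares estimators generally have nonstandard limit distributions when the regressor is persistent. Hu, Kasparis and Wang (2020; HKW hereafter) restore conventional inference by discarding most of the sample in a regular pattern; see also Hu, Kasparis and Wang (2024). In the model
$$y_k=\mu+\beta f(x_k)+u_k,\qquad k=1,\dots,n, \tag{1}$$
they instrument $f(x_k)$ by $K_{kn}f(x_k)$, where
$$K_{kn}=\sum_{j=1}^{l_n}K\Big[c_n\Big(\frac kn-\frac j{l_n+1}\Big)\Big]. \tag{2}$$
The known cost is a factor $\sqrt{c_n/l_n}$ in the rate of convergence, and this factor may diverge arbitrarily slowly.

For stationary regressors HKW need no mixing rate. Their Theorem 1 shows that, under ergodicity and a moment condition,
$$A_n:=\frac{\sum_{k=1}^nK_{kn}x_k}{\sum_{k=1}^nK_{kn}}\to_P\mathbb Ex_1. \tag{3}$$
Ordinary sample means converge almost surely under these conditions, and OLS is strongly consistent under much weaker ones (Lai and Wei, 1982). Almost sure convergence is what justifies following an estimate as data accumulate, or evaluating it at a data dependent sample size. This paper asks whether trimming preserves it.

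For (3) the answer is no whenever $l_n$ is nondecreasing, however slowly $c_n/l_n$ diverges. There is a binary ergodic sequence whose trimmed means have lower limit 0 and upper limit 1. For power tunings its autocovariances decay almost polynomially. We then show that a strong law under polynomial decay, for all power tunings, would imply the Kakeya conjecture in all dimensions. The connection arises because the window centres form an arithmetic progression whose common difference moves with $n$.

The estimator behaves differently from the means. With few windows it can be almost surely unbounded, for a bounded white noise regressor for which OLS is strongly consistent. With many windows its weighted least squares version is strongly consistent, although its normalised denominator may have lower limit zero. Section 3 gives the exact conditions.

The closest earlier work is in ergodic theory. Bellow, Jones and Rosenblatt (1990) characterise almost sure convergence of averages over one moving interval, which is the setting $l_n=1$. Fragkos, Mousavi and Stokolosa (2026) treat polynomial averages over one short interval. Rudin (1964) proved that Riemann sums on the circle can diverge almost everywhere; see also Bourgain (1988) and Akcoglu et al. (1996). We know of no previous almost sure results for the weights (2) with $l_n\to\infty$, or for the LTLS estimator.

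Several of our tools are borrowed. The use of many primes in Lemma 1(a) follows Rudin's idea, and Lemma 1(b) adapts the quadratic construction of Green and Ruzsa (2019). The passage from the integers to stationary sequences is the transference principle of Calderón (1968). The link between progressions and Kakeya sets is due to Bourgain (1991), and we combine it with the projective map used by Tao (1999).

Section 2 treats locally trimmed means and Section 3 the estimator. Proofs are in Section 4.

We write $|E|$ for cardinality, $\|y\|$ for the distance from $y$ to the nearest integer, and $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio is bounded away from zero and infinity. Stationarity is strict stationarity on $\mathbb Z$.

## 2. Almost sure asymptotics for locally trimmed sample functionals

We use the following conditions.

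**B1** (kernel). $K$ is nonnegative and Lipschitz, vanishes outside $[-1,1]$, and has $K(0)>0$.

**B2** (tuning). The $l_n$ are positive integers, $c_n/n\to0$ and $c_n/l_n\to\infty$.

**B3** (innovations). The vectors $(\xi_{k+1},u_k)$, $k\in\mathbb Z$, are i.i.d. centred normal with a positive definite covariance matrix.

Condition B2 covers the sequences in Assumption A4 of HKW, and also fixed $l_n$. A *power tuning* is
$$c_n=n^a,\qquad l_n=\lfloor c_n^{\rho}\rfloor,\qquad 0<a,\rho<1.$$
A sequence is *causal* if $x_k=G(\xi_k,\xi_{k-1},\dots)$ for a fixed measurable $G$. Causal sequences are stationary and ergodic. Condition B3 implies A1 of HKW, and bounded causal sequences satisfy their A2. Our counterexamples therefore lie inside their framework.

**Theorem 1.** *Suppose B1–B3 hold and $l_n$ is nondecreasing. There is a causal sequence $x_k\in\{0,1\}$ such that*
$$\liminf_{n\to\infty}A_n=0\quad\text{and}\quad\limsup_{n\to\infty}A_n=1\qquad a.s.$$
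*For a power tuning the sequence can be chosen so that, for some $\eta=\eta(a,\rho)>0$,*
$$\operatorname{Cov}(x_0,x_m)=O\big(m^{-\eta/\log\log m}\big). \tag{4}$$

*Remark 1.* For power tunings the proof gives deterministic $N_i\to\infty$ with the following property. With probability at least $1-e^{-1}-o(1)$, the maximum of $A_n$ over $N_i\le n\le(1+o(1))N_i$ is $1-o(1)$. Since $\mathbb Ex_1<1$, even (3) can fail after a data dependent change of the sample size by a vanishing proportion.

The next result shows that neither $c_n/l_n\to\infty$ nor monotonicity can be dropped from Theorem 1. It also gives a range in which polynomial decay suffices.

**Theorem 2.** *Suppose B1 holds.*

*(a) If $c_n\asymp l_n\to\infty$ and $c_n/n\to0$, then $A_n\to\mathbb Ex_1$ a.s. for every integrable stationary ergodic sequence.*

*(b) There is a deterministic nonmonotone tuning, with $l_n\asymp\sqrt n$ and $c_n\asymp\sqrt n\log n$, for which $A_n\to\mathbb Ex_1$ a.s. for every square integrable stationary ergodic sequence.*

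*(c) For a power tuning, $A_n\to\mathbb Ex_1$ a.s. for every bounded stationary sequence with autocovariances $O(m^{-\gamma})$, provided $a(1-\rho)/(1-a)<\gamma<1$.*

It is natural to try to remove the restriction on $\gamma$ in (c), so as to cover every degree of stationary long memory. Consider two statements.

**(S)** For every power tuning, and every bounded stationary sequence with autocovariances $O(m^{-\gamma})$ for some $\gamma>0$, we have $A_n\to\mathbb Ex_1$ a.s.

**(N)** For every $g\in\mathbb N$ and $\delta,\varepsilon>0$ there is $C$ with the following property. Let $l\in\mathbb N$ and let $V,E\subset\mathbb Z$ be finite. Suppose that for each $v\in V$ there is an integer $1\le t\le l^g$ such that $v+jt\in E$ for at least $\delta l$ indices $j\in\{1,\dots,l\}$. Then $|V|\le Cl^\varepsilon|E|$.

**Theorem 3.** *For any kernel satisfying B1, (S) and (N) are equivalent. If (N) is false, then (S) fails for a binary causal sequence. If (S) is true, then for every $d\ge2$, every bounded subset of $\mathbb R^d$ containing a unit segment in each direction has Minkowski dimension $d$.*

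*Remark 2.* The last conclusion is the Minkowski form of the Kakeya conjecture. It was proved for $d=2$ by Davies (1971) and for $d=3$ by Wang and Zahl (2025). To our knowledge it is not known for all $d$.

We do not decide (N). If it holds, (4) cannot be improved to any power of $m$. Lemma 1(a) below, with $l=Q$, shows that $l^\varepsilon$ in (N) cannot be replaced by a power of $\log l$.

## 3. Strong consistency of LTLS estimation

Let $K^*$ satisfy B1, and define $K^*_{kn}$ as in (2). For any sequence put $\bar a=\sum_kK^*_{kn}a_k/\sum_kK^*_{kn}$. With $f_k=f(x_k)$, the LTLS estimator that demeans over the same windows is
$$\hat\beta_n=\frac{\sum_{k=1}^nK_{kn}f_k(y_k-\bar y)}{\sum_{k=1}^nK_{kn}f_k(f_k-\bar f)}.$$
Theorem 1 does not decide its strong consistency, since a small share of informative windows may be enough to estimate $\beta$. What matters is whether all the windows can be uninformative at once.

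**Theorem 4.** *Suppose B1–B3 hold, $f(x)=x$, $l_n$ is nondecreasing, and*
$$l_n\le c_n^{1/(20\log\log c_n)}\quad\text{for all large }n. \tag{5}$$
*There is a bounded, serially uncorrelated, causal regressor for which OLS is strongly consistent and*
$$\limsup_{n\to\infty}|\hat\beta_n-\beta|=\infty\qquad a.s.$$

**Theorem 5.** *Suppose B1 and B3 hold, $K^*=K$, and the tuning is a power tuning with $\rho>2/3$. Then $\hat\beta_n\to\beta$ a.s. for every causal regressor with $0<\operatorname{Var}f(x_1)<\infty$.*

*Remark 3.* Condition (5) includes fixed $l_n$, and $l_n\sim\log n$ nondecreasing with $c_n=n^a$. Theorem 5 includes the exponents $a=0.95$, $\rho=0.7$ of the first simulation design of HKW, though not the two Gaussian kernels used there. We do not settle the range between (5) and $\rho>2/3$.

*Remark 4.* For the sequence of Theorem 1, with $f(x)=x$ and $K^*=K$, the denominator of $\hat\beta_n$ is $A_n(1-A_n)\sum_kK_{kn}$. Theorem 5 therefore cannot be proved by showing that sample moments converge. It rests instead on a recurrence property, Lemma 4.

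## 4. Proofs of main results

Constants $C$ may change from line to line.

### 4.1 Preliminaries

Put $s_n=n/(l_n+1)$ and $b_n=n/c_n$, so that $K_{kn}=\sum_jK((k-js_n)/b_n)$. The $j$th *window* is
$$I_{jn}=\{k\in\mathbb Z:|k-js_n|\le b_n\}.$$
Under B2, $b_n\to\infty$ and $b_n=o(s_n)$. For large $n$ the windows are disjoint subsets of $[1,n]$. Each has weight $b_n\int K+O(1)$, and so carries a share $(1+o(1))/l_n$ of the total, uniformly in $j$.

If $l_n$ is nondecreasing, then $s_n-s_{n-1}\le1/(l_n+1)$. For $\sigma>s_1$, let $n[\sigma]$ be the first $n$ with $s_n\ge\sigma$. At $n=n[\sigma]$ we then have
$$0\le js_n-j\sigma<1,\qquad 1\le j\le l_n. \tag{6}$$
For a power tuning $s_n\sim n^{1-a\rho}$, so $\sigma\sim s_N$ implies $n[\sigma]\sim N$.

We also record a rounding fact. For positive integers $h,t$ and any integer $v$,
$$I_{jn}\subset[jht-h,\,jht+h]\ \Longrightarrow\ \Big\lfloor\frac{v+k}h\Big\rfloor\in\Big\lfloor\frac vh\Big\rfloor+jt+\{-1,0,1\}\ \text{ for all }k\in I_{jn}. \tag{7}$$

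The following four lemmas are proved in Sections 4.7–4.10.

**Lemma 1.** *Let $Q$ be the product of the first $r$ odd primes.*

*(a) There are $Q$-periodic sets $\mathcal V,\mathcal E\subset\mathbb Z$, of densities at least $1-e^{-r/120}$ and at most $e^{-r/120}$ respectively, with the following property. For each $w\in\mathcal V$ there is a residue $t$ modulo $Q$ such that $\{j:w+jt\notin\mathcal E\}$ has density at most $e^{-r/120}$.*

*(b) For each $l$ there is a $Q$-periodic set $\mathcal E$, of density at most $l^2(2/3)^r$, that contains $w+jt$ whenever $w\in\mathbb Z$, $1\le j\le l$ and $t\equiv w^2\pmod Q$.*

A *configuration* consists of an integer $T$, nonempty sets of integers $V\subset[0,T)$ and $E\subset[0,2T)$, and a sample size $n(v)\le T$ for each $v\in V$. Its *ratio* is $q=|E|/|V|$. Its *coverage* is the minimum over $v\in V$ of the proportion of $j\le l_{n(v)}$ for which $v+I_{j,n(v)}\subset E$.

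**Lemma 2.** *Suppose B2 holds and $l_n$ is nondecreasing. There is a sequence of configurations with $\min_vn(v)\to\infty$, ratio tending to 0 and coverage tending to 1. Moreover:*

*(a) for a power tuning we can have $q\le(2T)^{-\eta/\log\log(2T)}$ and $\max_vn(v)\sim\min_vn(v)$;*

*(b) under (5) we can have coverage equal to 1.*

**Lemma 3.** *Suppose B3 holds and $\varepsilon>0$. Take any sequence of configurations $(T_i,V_i,E_i,n_i)$ with ratios $q_i\to0$ and $T_i\to\infty$. After passing to a subsequence, there are causal sequences $M_k\in\{0,1,2,\dots\}$ and $z_k$ with the following properties.*

*(a) The $z_k$ are i.i.d. uniform on $[-1,1]$ and independent of $(M_k)$, and $P(M_0>0)\le\varepsilon$.*

*(b) Let $H_i$ be the event that, for some $v\in V_i$, we have $M_k=i$ for all $k\in[1,T_i]$ with $v+k\in E_i$. Then $P(H_i)\ge1-e^{-1}-o(1)$. Almost surely $H_i$ occurs for infinitely many even $i$ and infinitely many odd $i$.*

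*(c) For any $\{0,1\}$-valued function $\phi$ and any $m\ge2T_i$, $|\operatorname{Cov}(\phi(M_0),\phi(M_m))|\le8q_{i+1}$.*

**Lemma 4.** *Suppose B1 holds and the tuning is a power tuning with $\rho>2/3$. For every stationary ergodic sequence $\chi_k\in\{0,1\}$ with positive mean,*
$$\liminf_{n\to\infty}\frac1{b_n}\sum_{k=1}^nK_{kn}\chi_k>0\qquad a.s.$$

### 4.2 Proof of Theorem 1

Apply Lemma 3 to the configurations of Lemma 2, and put $x_k=M_k\bmod2$. On $H_i$ there is a sample size $n=n_i(v)$ at which a proportion $1-o(1)$ of the windows contain only dates with $M_k=i$. At that sample size $A_n=(i\bmod2)+o(1)$. Lemma 3(b) gives the first assertion. Together with Lemma 2(a) it also gives Remark 1.

For a power tuning and large $m$, choose $i$ with $2T_i\le m<2T_{i+1}$. Since $\log m/\log\log m$ is eventually increasing, Lemmas 2(a) and 3(c) give
$$|\operatorname{Cov}(x_0,x_m)|\le8q_{i+1}\le8m^{-\eta/\log\log m}.\qquad\Box$$

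### 4.3 Proof of Theorem 2

For (a) and (b), put $\kappa_n=s_n/b_n$ and
$$W_\kappa(y)=\frac{\kappa}{\int K}\sum_{j\in\mathbb Z}K(\kappa(y-j)).$$
This function is nonnegative and 1-periodic, with mean one. Except within $b_n$ of the two ends of the sample, $K_{kn}=\kappa_n^{-1}(\int K)\,W_{\kappa_n}(k/s_n)$.

The sum of $\kappa_n|x_k|/n$ over those end dates tends to zero a.s. In (a) this follows from the ergodic theorem. In (b) the sum is $O(\kappa_n\sqrt{b_n/n})$ a.s., by the Cauchy–Schwarz inequality. It therefore suffices to prove
$$\frac1n\sum_{k=1}^nx_kW_{\kappa_n}(k/s_n)\to\mathbb Ex_1\quad a.s., \tag{8}$$
since the case $x_k\equiv1$ handles the denominator of $A_n$.

*(a)* The functions $W_{\kappa_n}$ are uniformly Lipschitz, so Fejér means of a fixed high degree approximate them uniformly. It is thus enough to show, for each integer $m\ne0$, that
$$\frac1n\sum_{k=1}^nx_k\,\mathrm e(mk/s_n)\to0\quad a.s.$$
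If $x_0$ is an eigenfunction of the shift, this follows by summing a geometric series, because $s_n\to\infty$ and $n/s_n\to\infty$.

If $x_0\in L^2$ is orthogonal to all eigenfunctions of the ergodic shift, the uniform Wiener–Wintner theorem states that $\sup_\theta|n^{-1}\sum_{k\le n}x_k\mathrm e(k\theta)|\to0$ a.s. (Bourgain, 1990; Assani, 2003). Linear combinations of these two types are dense in $L^1$, and the ergodic theorem controls the approximation error.

*(b)* For each large $i$ let $\Gamma_i$ consist of $i^5$ uniform points of $[2^{-i/2},2^{1-i/2}]$, all drawn independently. For $\alpha\in\Gamma_i$ put
$$U_\alpha=\bigcup_{0<|m|\le i^3}[m\alpha-2^{-3i/4},\,m\alpha+2^{-3i/4}]\subset(-\tfrac12,\tfrac12).$$
Almost surely there is $i_0$ such that:

1. for $i\ge i_0$ and $2^i\le n<2^{i+1}$, some $\alpha(n)\in\Gamma_i$ has $\|n\alpha(n)\|\le i^{-3}$;
2. the sets $U_\alpha$, $\alpha\in\bigcup_{i\ge i_0}\Gamma_i$, are pairwise disjoint.

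Indeed, the first property fails at level $i$ with probability at most $2^i(1-i^{-3})^{i^5}$. For the second, take distinct draws $\alpha\in\Gamma_i$ and $\alpha'\in\Gamma_{i'}$ with $i'\le i$. Their sets can meet only if $2^{-i'/2}\le6i^32^{-i/2}$. In that case they meet with probability at most
$$Ci^62^{-3i'/4}2^{i/2}\le Ci^{11}2^{-i/4}.$$
There are at most $i^{11}$ such pairs for each $i$, so the Borel–Cantelli lemma gives both properties.

Fix one such realisation. For $2^i\le n<2^{i+1}$ let $l_n+1$ be the integer nearest to $n\alpha(n)$, and put $c_n=i(l_n+1)$. These sequences have the stated orders. Also $\kappa_n=i$, and $|k/s_n-k\alpha(n)|\le i^{-3}$ for $k\le n$.

The Lipschitz constant of $W_i$ is $O(i^2)$. Its Fejér mean $P_i$ of degree $i^3$ is nonnegative, has mean one, and satisfies $\sup|P_i-W_i|=O(i^{-1}\log i)$. We may thus replace $W_{\kappa_n}(k/s_n)$ by $P_i(k\alpha(n))$ in (8).

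Fix a rational $\lambda\in[1,2]$. For $\alpha\in\Gamma_i$ and $N=\lfloor\lambda2^i\rfloor$ put
$$Y_\alpha=\frac1N\sum_{k\le N}x_k\{P_i(k\alpha)-1\},\qquad \varphi_\alpha(\theta)=\frac1N\sum_{k\le N}\mathrm e(k\theta)\{P_i(k\alpha)-1\}.$$
The Fourier coefficients of $P_i$ have modulus at most one. Summing geometric series gives $|\varphi_\alpha|\le i^32^{-i/4}$ outside $U_\alpha$, and in particular at $\theta=0$. Since $P_i\ge0$, it follows that $|\varphi_\alpha|\le3$ everywhere for large $i$.

By disjointness, $\sum_\alpha|\varphi_\alpha(\theta)|^2$ is bounded in $\theta$. The spectral theorem gives $\sum_\alpha\mathbb EY_\alpha^2\le C\,\mathbb Ex_1^2$, so $\max_{\alpha\in\Gamma_i}|Y_\alpha|\to0$ a.s.

For $x_k\ge0$, the sum $\sum_{k\le n}x_kP_i(k\alpha)$ is monotone in $n$. Bracketing $n/2^i$ between points of a fine rational grid proves (8). The general case follows by taking positive and negative parts. By Theorem 1, this $l_n$ is not monotone.

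*(c)* We may assume $|x_k|\le1$ and $\mathbb Ex_1=0$. Fix $0<\delta<1/2$, let $N$ be a large power of two, and put $h=\lfloor\delta b_N\rfloor$. Call a block of $h$ consecutive dates *bad* if the sum of $x_k$ over it exceeds $\delta h$ in absolute value. By Chebyshev's inequality this has probability at most $C_\delta b_N^{-\gamma}$.

Let $N\le n<2N$. On a block, $K((k-js_n)/b_n)$ varies by $O(\delta)$. So if $I_{jn}$ is covered by adjacent blocks none of which is bad, then
$$\Big|\sum_kK\Big(\frac{k-js_n}{b_n}\Big)x_k\Big|\le C_0\delta b_n, \tag{9}$$
where $C_0$ depends only on $K$. Call a window *bad* if (9) fails. There is $C_1$, depending only on $K$, such that $|A_n|>C_1\delta$ forces at least $\delta l_n$ windows to be bad.

Let $\Omega_N$ be the event that $|A_n|>C_1\delta$ for some $n\in[N,2N)$. Cover $[1,2N]$ by a fixed sequence of adjacent blocks. No block meets two windows of the same sample size, so on $\Omega_N$ at least $\delta l_N$ blocks are bad. By Markov's inequality,
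$$P(\Omega_N)\le C_\delta\frac{c_N}{l_N}b_N^{-\gamma}=O\big(N^{a(1-\rho)-\gamma(1-a)}\big).$$
This is summable over powers of two, and $\delta$ is arbitrary. $\Box$

### 4.4 Proof of Theorem 3

*(N) implies (S).* We may assume $\gamma<1$ and keep the notation of the preceding proof. Call a date $k$ *suspect* if one of the blocks $[k+mh,k+(m+1)h)$, $|m|\le5/\delta$, is bad. This has probability at most $C_\delta b_N^{-\gamma}$. Since $b_n\le2b_N$, every integer within distance 2 of the centre of a bad window is suspect.

Put $l=l_{2N}$. Let $V$ be the set of integers $v\in[0,Nl)$ such that $\Omega_N$ occurs for the shifted sequence $(x_{\lfloor v/l\rfloor+k})_k$. Let $E$ be the set of integers $w\in[0,4Nl)$ such that $\lfloor w/l\rfloor$ is suspect.

For $v\in V$, take a corresponding sample size $n$ and put $t=\lfloor ls_n\rfloor$. Then $1\le t\le l^g$ for a fixed $g$. For $j\le l_n$, the integer $\lfloor(v+jt)/l\rfloor$ is within 2 of $\lfloor v/l\rfloor+js_n$. Hence $v+jt\in E$ for at least $\delta l_n\ge\delta l/3$ indices $j\le l$.

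Apply (N) and take expectations. Stationarity gives $P(\Omega_N)\le Cl^\varepsilon b_N^{-\gamma}$. For $\varepsilon<\gamma(1-a)$ this is summable over powers of two, which proves (S).

*(S) implies (N).* Suppose (N) fails for some $g,\delta,\varepsilon$. Its hypothesis always gives $|V|\le l^{g+1}|E|$. So for arbitrarily large $l$ there are nonempty sets $V_0,E_0$ satisfying the hypothesis, with $2|E_0|\le l^{-\varepsilon}|V_0|$.

Put $S=l^{g+1}$ and cut $\mathbb Z$ into intervals of length $S$. The progressions starting in one interval stay in that interval and the next. By averaging and translating, we may assume
$$V_0\subset[0,S),\qquad E_0\subset[0,2S),\qquad |E_0|\le l^{-\varepsilon}|V_0|.$$
Define
$$V_1=V_0+S\{0,\dots,l-1\},\qquad E_1=E_0+S\{0,\dots,2l-1\}.$$
Then $|E_1|\le2l^{-\varepsilon}|V_1|$. Each $w\in V_1$ has a step $t(w)\in(S,S+l^g]$ with $w+jt(w)\in E_1$ for at least $\delta l$ indices $j\le l$.

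Take the power tuning $a=1/2$, $\rho=1/(g+3)$. Put $N=(2l)^{2g+6}$ and $h=\lfloor s_N/S\rfloor$, so that $l_N=2l$ and $b_N/h=O(1/l)$. Define a configuration by $T=2N$ and
$$V=\{v:\lfloor v/h\rfloor\in V_1\},\qquad E=\{k\ge0:\lfloor k/h\rfloor\in E_1+\{-1,0,1\}\},$$
with $n(v)=n[h\,t(\lfloor v/h\rfloor)]$. Uniformly in $v$, we have $n(v)\sim N$ and $l_{n(v)}\sim2l$. For large $l$, (6) and (7) show that the coverage is at least $\delta/3$. The ratio is at most $6l^{-\varepsilon}\le(2T)^{-\gamma}$, where $\gamma=\varepsilon/(2g+7)$.

Apply Lemma 3 with $P(M_0>0)\le\delta/6$, and put $x_k=1\{M_k>0\}$. By Lemma 3(c) the autocovariances are $O(m^{-\gamma})$. By Lemma 3(b), $\limsup A_n\ge\delta/3>\mathbb Ex_1$ a.s. Thus (S) fails.

*(N) implies the Kakeya statement.* Let $Y\subset\mathbb R^d$ be bounded and contain a unit segment in each direction. Write $\mathcal N(Y,r)$ for the least number of balls of radius $r$ that cover $Y$.

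The segment with direction $(1,\omega)$, $\omega\in[0,1]^{d-1}$, projects onto an interval of length at least $d^{-1/2}$ on the first axis. After pigeonholing these intervals, translating and dilating, we may assume
$$(\tau,\,y(\omega)+\tau\omega)\in Y\qquad(1\le\tau\le2,\ \omega\in\Omega),$$
where $\Omega\subset[0,1]^{d-1}$ has positive outer measure and $y(\cdot)$ is bounded.

The map $(\tau,z)\mapsto z/\tau$ is Lipschitz on $Y\cap\{1\le\tau\le2\}$. Its image $Y'\subset\mathbb R^{d-1}$ satisfies $\mathcal N(Y',r)\le C\mathcal N(Y,r)$, and contains $\omega+\tau y(\omega)$ for $1/2\le\tau\le1$.

Fix an integer $k\ge2$, let $l$ be large and put $R=l^k$. The set $Z=\{\lfloor R\omega\rfloor:\omega\in\Omega\}$, with rounding by coordinates, has at least $R^{d-1}/C$ points. For $z\in Z$ pick a corresponding $\omega$ and put $z'=\lfloor Ry(\omega)/l\rfloor$. For $l/2\le j\le l$, the point $z+jz'$ lies within $O(l)$ of $RY'$. The set $Z'$ of all these points therefore has
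$$|Z'|\le Cl^{d-1}\mathcal N(Y,l/R).$$

The linear map $\pi(z)=\sum_iz_i(2R)^{i-1}$ is injective on $Z$. Apply (N) with $g=kd+1$, $\delta=1/2$, $\varepsilon=1$ and
$$V=\pi(Z),\qquad t=\pi(z')+R^d,\qquad E=\pi(Z')+R^d\{1,\dots,l\}.$$
This gives $l^{k(d-1)}\le Cl^{d+1}\mathcal N(Y,l^{1-k})$. Letting $l\to\infty$ and then $k\to\infty$, we find that $Y$ has lower Minkowski dimension at least $d-1$.

The product $Y^m\subset\mathbb R^{dm}$ also contains a unit segment in each direction, and $\mathcal N(Y^m,r\sqrt m)\le\mathcal N(Y,r)^m$. Applying the last conclusion to $Y^m$ bounds the lower dimension of $Y$ below by $d-1/m$, for every $m$. $\Box$

### 4.5 Proof of Theorem 4

Apply Lemma 3 to the configurations of Lemma 2(b). Let $R_n$ be the LTLS estimation error when the regressor is $z_k$:
$$R_n=\frac{\sum_ka_{kn}u_k}{\sum_ka_{kn}z_k},\qquad a_{kn}=K_{kn}z_k-K^*_{kn}\frac{\sum_jK_{jn}z_j}{\sum_jK^*_{jn}}.$$
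The denominator is a polynomial in $z$. Its coefficient of $z_k^2$ is $K_{kn}(1-K^*_{kn}/\sum_jK^*_{jn})$, which is positive for some $k$ when $n$ is large. Hence the denominator is a.s. nonzero, and so is the vector $(a_{kn})_k$.

Given all the $\xi_j$, the vector $(u_1,\dots,u_n)$ is nondegenerate normal. Thus $R_n\ne0$ a.s. We can choose constants $\varepsilon_i\in(0,1]$, $i\ge0$, such that for all large $i$,
$$P\Big(\min_{v\in V_i}|R_{n_i(v)}|\le i\varepsilon_i\Big)\le2^{-i}. \tag{10}$$

Put $x_k=\varepsilon_{M_k}z_k$. This sequence is bounded, causal and serially uncorrelated, and has positive variance. Since $(x_k,u_k)$ is ergodic and $\mathbb Ex_ku_k=0$, OLS is strongly consistent. The polynomial argument, applied conditionally on $(M_k)$, shows that $\hat\beta_n$ is a.s. well defined for large $n$.

On $H_i$ there is a sample size $n=n_i(v)$ at which $x_k=\varepsilon_iz_k$ throughout every window. Then $\hat\beta_n-\beta=R_n/\varepsilon_i$. The result follows from (10), the Borel–Cantelli lemma and Lemma 3(b). $\Box$

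### 4.6 Proof of Theorem 5

Since $K^*=K$,
$$\hat\beta_n-\beta=D_n^{-1}\sum_kK_{kn}(f_k-\bar f)u_k,\qquad D_n=\sum_kK_{kn}(f_k-\bar f)^2.$$
Choose $t_1<t_2$ such that $\{f_1\le t_1\}$ and $\{f_1\ge t_2\}$ both have positive probability. The value $\bar f$ is at distance at least $(t_2-t_1)/2$ from one of these two half-lines. Applying Lemma 4 to both indicators gives $\liminf D_n/b_n>0$ a.s. In particular $D_n/\log n\to\infty$.

Fix $\lambda>0$ and put $\sigma_u^2=\mathbb Eu_1^2$. For constant $t$ the weights $K_{kn}(f_k-t)$ are predictable. The exponential martingale inequality shows that
$$\Big|\sum_kK_{kn}(f_k-t)u_k\Big|\le\frac{\lambda\sigma_u^2}2\sum_kK_{kn}^2(f_k-t)^2+\frac{5\log n}\lambda \tag{11}$$
with probability at least $1-2n^{-5}$. Almost surely, for all large $n$, (11) therefore holds for every $t\in n^{-2}\mathbb Z\cap[-n,n]$.

Also $|\bar f|\le\max_{k\le n}|f_k|\le n$ eventually. Take a grid point $t$ within $n^{-2}$ of $\bar f$. Then $\sum_kK_{kn}(f_k-t)^2=D_n+o(1)$, and replacing $t$ by $\bar f$ changes the left side of (11) by $o(1)$. Hence
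$$\limsup_{n\to\infty}|\hat\beta_n-\beta|\le\tfrac12\lambda\sigma_u^2\sup K\quad a.s.$$
Let $\lambda\downarrow0$ along a sequence. $\Box$

### 4.7 Proof of Lemma 1

*(a)* Say that $w$ is *marked* at a prime $p\mid Q$ if $w\bmod p\in\{1,\dots,(p-1)/2\}$. Let $\nu(w)$ be its number of marks. For $w$ uniform modulo $Q$ the marks are independent, with probabilities in $[1/3,1/2]$. Thus $\bar\nu:=\mathbb E\nu\ge r/3$. Put
$$\mathcal V=\{w:\nu(w)\le1.2\,\bar\nu\},\qquad \mathcal E=\{w:\nu(w)\le0.8\,\bar\nu\}.$$
By Hoeffding's inequality, a sum of at most $r$ independent indicators deviates from its mean by $0.2\,\bar\nu$ or more in a given direction with probability at most
$$\exp\{-2(0.2\,\bar\nu)^2/r\}\le e^{-r/120}.$$
This gives both density bounds.

For $w\in\mathcal V$, take $t\equiv1$ modulo the primes at which $w$ is marked, and $t\equiv0$ modulo the others. For $j$ uniform modulo $Q$, $\nu(w+jt)$ is a sum of $\nu(w)$ independent indicators, with mean at most $0.6\,\bar\nu$. The same inequality completes the proof.

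*(b)* If $p\nmid j$, the map $w\mapsto w+jw^2$ takes $(p+1)/2\le2p/3$ values modulo $p$. At most $\log_3l$ odd primes divide $j$. By the Chinese remainder theorem, the image modulo $Q$ has density at most $(2/3)^{r-\log_3l}\le l(2/3)^r$. Let $\mathcal E$ be the union of these images over $j\le l$. $\Box$

### 4.8 Proof of Lemma 2

We use one construction with three choices of parameters. Take $\mathcal V$ and $\mathcal E$ from Lemma 1, with $r$ large, and with $\mathcal V=\mathbb Z$ in part (b). Suppose we have an integer $h$ and, in each residue class modulo $Q$, a positive integer $t$ with a sample size $n_t$ such that
$$I_{j,n_t}\subset[jht-h,\,jht+h]\qquad\text{for all }j\le l_{n_t}. \tag{12}$$
Let $T$ be the least multiple of $hQ$ with $T\ge\max_tn_t$, and put
$$V=\{0\le v<T:\lfloor v/h\rfloor\in\mathcal V\},\qquad E=\{0\le k<2T:\lfloor k/h\rfloor\in\mathcal E+\{-1,0,1\}\}.$$
Let $n(v)=n_t$, where $t$ is in the class that Lemma 1 assigns to $\lfloor v/h\rfloor$.

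The ratio is at most 12 times the density of $\mathcal E$. By (7), the coverage is 1 under Lemma 1(b). Under Lemma 1(a) it is at least $1-e^{-r/120}-Q/\min_tl_{n_t}$.

*The case $l_n\to\infty$.* Use Lemma 1(a) with $r$ fixed, $t\in\{1,\dots,Q\}$ and $n_t=n[ht]$. As $h\to\infty$, we have $n_t\to\infty$ and $b_{n_t}=o(s_{n_t})=o(h)$. So (6) gives (12), and $Q/l_{n_t}\to0$. Now let $r\to\infty$, choosing $h$ sufficiently large for each $r$.

*Power tunings.* For large $N$, take $r$ maximal with $Q\le N^{a\min(\rho,1-\rho)/3}$. By the prime number theorem, $r\asymp\log N/\log\log N$. Use Lemma 1(a) with
$$h=\lfloor s_N/Q^2\rfloor,\qquad Q^2\le t<Q^2+Q,\qquad n_t=n[ht].$$
Then $n_t\sim N$ uniformly, $b_{n_t}/h\asymp Q^2l_N/c_N\to0$, and $Q/l_{n_t}\to0$. Thus (12) holds and the coverage tends to 1. Since $T\asymp N$ and $q\le12e^{-r/120}$, assertion (a) follows.

*The case (5).* This includes bounded $l_n$. We first show that, for infinitely many $N$, $l_n$ is constant on $[N,N+N/(l_N+1)]$. This is clear if $l_n$ is bounded. Otherwise let $N_1<N_2<\cdots$ be the indices at which $l_n$ increases, and put $L_i=l_{N_i}+1$. Since $L_i/N_i\to0$, for infinitely many $i$ we have
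$$\frac{N_{i+1}}{N_i}>\frac{L_{i+1}}{L_i}\ge1+\frac1{L_i},$$
as required.

On such an interval write $l=l_N$ and $c=\min c_n$. By (5), $l\le c^{1/(20\log\log c)}$. Put $h=\lceil2N/c\rceil$, so that $b_n\le h\le3N/c$ throughout the interval. Take $r$ maximal with $Q\le\sqrt c$, which gives $r\sim\log c/(2\log\log c)$.

For large $N$ we have $N/(l+1)\ge Q(l+1)h$. The interval therefore contains $n_t=(l+1)ht$ for $Q$ consecutive integers $t$. For these, $s_{n_t}=ht$, so (12) holds. Use Lemma 1(b). The ratio is at most $12l^2(2/3)^r$, which tends to zero because $\frac12\log\frac32>\frac1{10}$. $\Box$

### 4.9 Proof of Lemma 3

Pass to a subsequence with $T_i$ increasing, $q_1\le\varepsilon/2$ and
$$q_{i+1}\le\min(q_i/2,\ 2^{-i}/T_i).$$
The law of $\xi_t$ has no atoms. We can therefore realise, as fixed functions of $\xi_t$, independent variables $z_t,\omega_{1t},\omega_{2t},\dots$, where $z_t$ is uniform on $[-1,1]$ and $\omega_{it}$ is Bernoulli with mean $1/|V_i|$.

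Say that $k$ is *covered at level $i$* if $\omega_{i,k-w}=1$ for some $w\in E_i$. This has probability at most $q_i$, so a.s. only finitely many levels cover $k$. Let $M_k$ be the highest such level, or 0 if there is none. Since $E_i\subset[0,\infty)$, the sequence is causal, and (a) holds.

The events $\{\omega_{i,-v}=1\text{ for some }v\in V_i\}$ are independent, and each has probability at least $1-e^{-1}$. If $\omega_{i,-v}=1$, every $k$ with $v+k\in E_i$ is covered at level $i$. The probability that some date in $[1,T_i]$ is covered at a higher level is at most $2T_iq_{i+1}\le2^{1-i}$. The two Borel–Cantelli lemmas give (b).

Define $M'_k$ like $M_k$, using only levels up to $i$. Then $P(M_k\ne M_k')\le2q_{i+1}$, and $M'_0$ and $M'_m$ are independent for $m\ge2T_i$. Replacing $M$ by $M'$ changes the covariance in (c) by at most $4P(M_0\ne M_0')$. This proves (c). $\Box$

### 4.10 Proof of Lemma 4

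Let $p=\mathbb E\chi_0$, and choose $r_0\in(0,1)$ with $K\ge K(0)/2$ on $[-r_0,r_0]$. For an integer $m_0$ define the stationary ergodic random set
$$G=\{k:\ \chi_k+\dots+\chi_{k+m-1}\ge pm/2\ \text{ for all }m\ge m_0\}.$$
By the ergodic theorem, $P(0\in G)\to1$ as $m_0\to\infty$. Fix $m_0$ with $P(0\in G)>0.9$.

If $n$ is large and some window centre $js_n$ lies within $r_0b_n/2$ of $G$, then
$$\sum_kK_{kn}\chi_k\ge\tfrac14K(0)\,p\,\lfloor r_0b_n/2\rfloor.$$
It suffices to show that, a.s. on $\{0\in G\}$, such a centre exists for all large $n$.

Let $N$ be a large power of two, and put $h=r_0b_N/2$ and $\kappa=c_N/l_N$. Call an integer $v$ *exposed* if $v\in G$, $|G\cap(v,v+N]|\ge0.9N$, and for some $n\in[N,2N)$,
$$\operatorname{dist}(v+js_n,G)>h\qquad\text{for all }1\le j\le l_n. \tag{13}$$
We claim that, for every realisation of $G$,
$$[0,N/4)\text{ contains at most }Ch\kappa^3\text{ exposed points}. \tag{14}$$
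Given (14), stationarity yields
$$P(0\text{ is exposed})\le Ch\kappa^3/N\le Cc_N^{2-3\rho},$$
which is summable over powers of two. The density condition at $v=0$ holds eventually a.s. The lemma then follows from the Borel–Cantelli lemma, on letting $m_0\to\infty$.

To prove (14), we first show that only a few spacings can occur in (13). Assume that $[0,N/4)$ contains an exposed point. Then $J=G\cap(N/2,3N/4]$ has $|J|\ge N/10$. For each exposed $v\in[0,N/4)$, choose $n$ as in (13) and put $\alpha_v=1/s_n\asymp1/s_N$. Choose $\varepsilon\asymp1/\kappa$ such that $h\alpha_v\ge2\varepsilon$ for all these $v$.

For $k\in J$, the multiple of $s_n$ nearest to $k-v$ has index between 1 and $l_n$. So (13) gives $\|(k-v)\alpha_v\|\ge2\varepsilon$, and hence
$$\|(k-v)\alpha\|\ge\varepsilon\qquad\text{whenever }k\in J\text{ and }|\alpha-\alpha_v|\le\varepsilon/N.$$
We use the expansion
$$\frac1\varepsilon\Big(1-\frac{\|y\|}\varepsilon\Big)_+=1+\sum_{m\ne0}w_m\,\mathrm e(my),\qquad w_m=\Big(\frac{\sin\pi m\varepsilon}{\pi m\varepsilon}\Big)^2.$$
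The left side vanishes at each $y=(k-v)\alpha$. Summing over $k\in J$ gives
$$\psi(\alpha):=\sum_{m\ge1}w_m\Big|\sum_{k\in J}\mathrm e(mk\alpha)\Big|\ge\frac N{20}\qquad\text{whenever }|\alpha-\alpha_v|\le\frac\varepsilon N. \tag{15}$$

All these $\alpha$ lie in one interval of length $C/s_N$. By periodicity and Parseval's identity, the integral of $|\sum_{k\in J}\mathrm e(mk\alpha)|^2$ over that interval is at most $N(m^{-1}+C/s_N)$. Since $w_m\le\min\{1,(m\varepsilon)^{-2}\}$ and $\kappa\le Cs_N$, Minkowski's inequality gives, on that interval,
$$\Big(\int\psi^2\Big)^{1/2}\le C\sqrt N\sum_{m\ge1}w_m\big(m^{-1/2}+s_N^{-1/2}\big)\le C\sqrt{N\kappa}.$$
The part of the interval where $\psi\ge N/20$ thus has measure at most $C\kappa/N$. Divide the $\alpha$-axis into cells of length $\varepsilon/N$. By (15), the points $\alpha_v$ occupy at most $C\kappa^2$ cells.

It remains to count the exposed points attached to one cell. Fix $\alpha^*$ in the cell and divide the circle into $\lceil1/\varepsilon\rceil$ equal arcs. Classify the points $v$ by the arc that contains $v\alpha^*\bmod1$. If $v<v'$ are in the same class, then
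$$\|(v'-v)\alpha_v\|\le\varepsilon+\frac N4\cdot\frac\varepsilon N<h\alpha_v.$$
So $v'$ lies within $h$ of $v+js_n$ for some $0\le j\le l_n$, where $n$ is the sample size chosen for $v$. Because $v'\in G$, (13) forces $j=0$. Each class therefore has at most $h+1$ points. There are at most $C\kappa^3$ classes in all, which proves (14). $\Box$
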